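# A SHORT PROOF OF APPROXIMATE MONOTONICITY FOR PAVE TASK AGREEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameter Vector (PAVE) specifications place tasks on a high-dimensional sphere. Anonymous (2026) proved that, under two population assumptions, the probability that two tasks order a pair of models in the same way is approximately nondecreasing in their nonnegative cosine similarity. We prove the whole theorem by applying Taylor's formula twice. The first application averages a harmonic polynomial over the points at a given angle from a fixed point. The second compares this average with a monomial. The only fact about spherical harmonics that we use is the orthogonal decomposition needed to state the theorem. Gegenbauer polynomials, zonal harmonics, representation theory and disintegration of measures are not needed. The proof also halves the error term. A separate sum-of-squares argument shows that agreement can drop by at most $1/(d-2)$ in dimension $d$, without any smoothness hypothesis.

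## 1 INTRODUCTION

Choosing among language models is cheaper when evaluations on earlier tasks can be reused for a new one. This requires a way to tell which earlier tasks are likely to rank the candidates as the new task does. PAVE specifications (Shi et al., 2026) offer such a signal. Each task is represented by the fine-tuning update it induces in an auxiliary model, and tasks are compared by the cosine of their updates.

Anonymous (2026, Theorem 3.3) justifies this signal in an idealized population model. The probability $p(\rho)$ that two tasks with cosine $\rho$ agree on a model pair is close to a power series with nonnegative coefficients, and is therefore nearly monotone on $[0,1]$. The proof disintegrates an invariant measure, expands $p$ in Gegenbauer polynomials using uniqueness of zonal harmonics, and estimates these polynomials through the addition theorem and a recurrence. A related route uses Schur's lemma and Laplace's integral (Guruswami & Li, 2025). Since the theorem mentions none of these objects, we ask whether it follows directly from the definition of a harmonic polynomial.

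It does. For a harmonic polynomial, the Laplacian in the directions orthogonal to a unit vector $x$ is minus the second derivative along $x$. By Taylor's formula, a random real step orthogonal to $x$ then has the same mean effect as a random imaginary step along $x$. On the line through $x$, a homogeneous polynomial is a single monomial. The imaginary step has mean zero and mean squared length at most $1/(d-1)$, so it changes the mean of that monomial only slightly.

The paper makes three contributions:

- We give a short, self-contained proof of the full theorem and of the approximation lemma behind it (Section 2; proof in Appendices B.1–B.4).
- We improve the approximation error by more than a factor of two, to a bound that is attained at every $\rho$ (Lemma 2.1).
- We prove approximate monotonicity without the smoothness hypothesis, which fails for every nonconstant deterministic ordering rule (Theorem 2.3).

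## 2 THEORETICAL ANALYSIS

We first recall the model of Anonymous (2026), with its notation, and then state the results.

### 2.1 TASK MODEL

**Setup.** An auxiliary model and a pair of candidate models are fixed throughout. Two random tasks have normalized PAVEs $q,q'\in\mathbb S^{d-1}$, where $d\ge3$. Their labels $\sigma,\sigma'\in\{-1,+1\}$ indicate which candidate performs better. The *alignment* of the tasks is $\langle q,q'\rangle$. We write $\varsigma$ for the uniform probability measure on $\mathbb S^{d-1}$.

**Assumption (I).** The pairs $(gq,gq')$ and $(q,q')$ have the same law for each $g\in O(d)$.

**Assumption (CI).** For some measurable *order propensity* $m:\mathbb S^{d-1}\to[-1,1]$, almost surely
$$\Pr[\sigma=u,\ \sigma'=v\mid q,q']=\tfrac14\,(1+u\,m(q))(1+v\,m(q')),\qquad u,v\in\{-1,+1\}.$$

**Agreement profile.** For $\rho\in[-1,1]$, choose unit vectors $x,y$ with $\langle x,y\rangle=\rho$. With $g$ Haar-distributed on $O(d)$, set
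$$\Phi(\rho)=\mathbb E[m(gx)\,m(gy)],\qquad p(\rho)=\tfrac12(1+\Phi(\rho)).\tag{1}$$
This is the canonical profile of Anonymous (2026, Definition F.4). Appendix B.2 checks that it does not depend on the choice of $x,y$ and that it is a version of $\Pr[\sigma=\sigma'\mid\langle q,q'\rangle=\rho]$.

**Harmonic weights.** Let $h_k$ be the degree-$k$ spherical-harmonic component of $m$, and let $W_k=\|h_k\|_2^2$, with the norm taken in $L^2(\varsigma)$. Put $\delta=\mathbb E\sigma$ and $R=\mathbb E[m(q)^2]$. With the convention $0^0=1$, define
$$p^\sharp(\rho)=\frac12\Big(1+\sum_{k\ge0}W_k\rho^k\Big),\qquad \mathcal E_2=\sum_{k\ge0}k(k-1)W_k,\qquad \varepsilon=\frac{\mathcal E_2}{2(d-2)}.$$

### 2.2 AGREEMENT AS A FUNCTION OF ALIGNMENT

The first result compares $p$ with $p^\sharp$. It contains Lemma 3.2 of Anonymous (2026), where the error bound is $\varepsilon$. All proofs are in Appendix B.

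**Lemma 2.1** (Sharp power-series approximation)**.** *Assume* (I) *and* (CI)*. Then $W_k\ge0$, $W_0=\delta^2$, $\sum_kW_k=R\le1$, and $p(1)=p^\sharp(1)=(1+R)/2$. If $\mathcal E_2<\infty$, then for every $\rho\in[-1,1]$,*
$$|p(\rho)-p^\sharp(\rho)|\le\frac{(1-\rho^2)\,\mathcal E_2}{4(d-1)}\le\frac\varepsilon2 .$$

**Theorem 2.2** (Approximate monotonicity)**.** *Assume* (I) *and* (CI)*.*

(i) *On $[0,1]$, the function $p^\sharp$ is convex and nondecreasing. It is strictly increasing exactly when $m$ is not $\varsigma$-almost everywhere constant.*

(ii) *If $\mathcal E_2<\infty$ and $0\le\rho\le\rho'\le1$, then*
$$p(\rho')-p(\rho)\ \ge\ p^\sharp(\rho')-p^\sharp(\rho)-\varepsilon\ \ge\ -\varepsilon .$$

This is Theorem 3.3 of Anonymous (2026), under the same hypotheses, with its error $2\varepsilon$ reduced to $\varepsilon$.

The hypothesis $\mathcal E_2<\infty$ is restrictive: it fails whenever the label is a nonconstant function of the PAVE (Appendix B.6). If the aim is only to bound how far agreement can drop, the hypothesis can be removed.

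**Theorem 2.3** (Approximate monotonicity without smoothness)**.** *Assume* (I) *and* (CI)*. Whenever $|\rho|\le\rho'\le1$,*
$$p(\rho')-p(\rho)\ \ge\ -\frac{R-\delta^2}{d-2}\ \ge\ -\frac1{d-2}.$$

Large dimension is thus enough for near-monotonicity, and no estimate of the weights $W_k$ is required. The proofs of Theorems 2.2 and 2.3 do not depend on each other.

## 3 COMPARING THE PROOFS

**The argument.** Let $T$ be one coordinate of a uniform point on $\mathbb S^{d-2}\subset\mathbb R^{d-1}$, and let $s=\sqrt{1-\rho^2}$. The first use of Taylor's formula gives
$$\Phi(\rho)=\sum_kW_k\,\mathbb E(\rho+\mathrm isT)^k.$$
The second replaces each expectation by $\rho^k$, using only $\mathbb ET=0$, $\mathbb ET^2=1/(d-1)$ and $|T|\le1$.

**Prerequisites.** Table 1 lists what each step relies on in the three treatments.

Table 1: Ingredients of each step and the resulting error.

| Step | Anonymous (2026) | Guruswami & Li (2025) | This paper |
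|---|---|---|---|
| Conditioning on alignment | Disintegration; uniqueness of invariant measures on orbits | Not treated | Fubini's theorem |
| Averaging in degree $k$ | Uniqueness of zonal harmonics; their Gegenbauer form | Irreducibility; Schur's lemma; zonal harmonics in Laplace's form | Taylor's formula; $\Delta h=0$ |
| Comparison with $\rho^k$ | Addition theorem; three-term recurrence; induction | All even moments of $T$; two ranges of $k$ | Taylor's formula; $\mathbb ET^2$ |
| Error in degree $k$ | $\frac{k(k-1)}{d-2}$ | $O_\rho(1/d)$, uniformly in $k$ | $\frac{k(k-1)(1-\rho^2)}{2(d-1)}$ |

**The shortest alternative.** The shortest other proof we know quotes the classical eigenvalue formula (Guruswami & Li, 2025, Lemma 2.1) and continues with our second Taylor step. Its main work lies in the quoted formula. One first shows, by irreducibility or zonal uniqueness, that averaging acts as a scalar in each degree. One then constructs a zonal harmonic to find that scalar. Lemma B.1 replaces both stages by a single calculation that applies to an arbitrary homogeneous harmonic polynomial.

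## 4 CONCLUSION

The PAVE agreement theorem follows from harmonicity, homogeneity and the variance of one spherical coordinate. Working directly with these facts removes the special functions from the proof and gives the best constant in the approximation bound of Lemma 2.1. Near-monotonicity itself holds for every measurable propensity, with error at most $1/(d-2)$.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A RELATED WORK

**Task agreement.** The population model, the surrogate $p^\sharp$ and the theorem reproved here are due to Anonymous (2026). We keep that paper's plan of comparing $p$ with $p^\sharp$ degree by degree, and its short deduction of the theorem from this comparison. Our changes concern the proof of the comparison.

**Spherical averages.** The identity in Lemma B.1 is classical. It combines the Funk–Hecke formula with Laplace's integral for Gegenbauer polynomials (Müller, 1966). The convergence of these polynomials to monomials underlies the theorem of Schoenberg (1942) on the Hilbert sphere, which Berg et al. (2017) revisit through Rodrigues' formula. Klartag & Regev (2011) study the averaging operator at $\rho=0$. The closest analysis to ours is that of Guruswami & Li (2025), who compare this operator with the Poisson semigroup through the same expression $\mathbb E(\rho+\mathrm isT)^k$. Their estimate is uniform in $k$ for fixed $\rho$, whereas Theorem 2.2 needs one that is uniform in $\rho$.

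Our derivation uses two older ideas: averaging a Taylor expansion to obtain powers of a Laplacian (Pizzetti, 1909), and using a differential equation to exchange means in two groups of variables (Ásgeirsson, 1937). The contribution is the direct proof of the agreement theorem that these ideas yield.

**Positivity and monotonicity.** Functions that are positive definite on spheres of every dimension are exactly monotone on $[0,1]$; see Schoenberg (1942) and the survey of Belton et al. (2018). Theorem 2.3 is a finite-dimensional counterpart. Its proof applies, to suitably placed differences, the standard argument that $n$ exchangeable variables have correlation at least $-1/(n-1)$ (Aldous, 1985).

## B PROOFS FOR THE AGREEMENT PROFILE

Appendices B.1–B.4 contain the entire proof of Lemma 2.1 and Theorem 2.2. Appendix B.5 proves Theorem 2.3, and Appendix B.6 discusses equality and scope.

### B.1 HARMONIC DECOMPOSITION

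We use the following standard fact, which defines the weights $W_k$ (Stein & Weiss, 1971, Chapter IV, §2).

**Fact.** *Every real $m\in L^2(\varsigma)$ has a unique expansion $m=\sum_{k\ge0}h_k$ in $L^2(\varsigma)$, where $h_k$ is a real homogeneous polynomial of degree $k$ on $\mathbb R^d$ (possibly zero) with $\Delta h_k=0$. The terms are pairwise orthogonal.*

In particular, $h_0=\int m\,d\varsigma$, $\int m\,h_k\,d\varsigma=W_k$, and $\sum_kW_k=\|m\|_2^2$.

### B.2 CONDITIONING ON ALIGNMENT

In (1), write $y=\rho x+sz$, where $s=\sqrt{1-\rho^2}$ and $z$ is a unit vector orthogonal to $x$. The pair $(X,Z)=(gx,gz)$ has the law of the first two columns of a Haar matrix. That is, $X$ is uniform on $\mathbb S^{d-1}$ and, given $X$, the vector $Z$ is uniform on the unit sphere of $X^\perp$. Hence, for any choice of $x$ and $y$,
$$\Phi(\rho)=\mathbb E[m(X)\,m(Y)],\qquad Y=\rho X+sZ,\tag{2}$$
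and $Y=gy$ is also uniform.

Now take $g$ independent of the tasks, and put $A=\langle q,q'\rangle=\langle gq,gq'\rangle$. For bounded measurable $\varphi$, we apply (CI), (I) and Fubini's theorem in turn:
$$\mathbb E[\varphi(A)\,\sigma\sigma']=\mathbb E[\varphi(A)\,m(q)m(q')]=\mathbb E[\varphi(A)\,m(gq)m(gq')]=\mathbb E[\varphi(A)\,\Phi(A)].$$
The indicator of $\{\sigma=\sigma'\}$ is $(1+\sigma\sigma')/2$, so $p(A)=\Pr[\sigma=\sigma'\mid A]$ almost surely. Moreover, $q$ has the law of $gq$, which is $\varsigma$. Thus $\delta=\mathbb E\,m(q)=\int m\,d\varsigma$ and $R=\|m\|_2^2$.

### B.3 AVERAGING A HARMONIC POLYNOMIAL

Recall that $T$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. It is symmetric and satisfies $|T|\le1$. The $d-1$ squared coordinates sum to one, so $\mathbb ET^2=1/(d-1)$.

**Lemma B.1** (Imaginary step)**.** *Let $h$ be a homogeneous polynomial of degree $k$ with $\Delta h=0$. Fix a unit vector $x$, and let $Z$ be uniform on the unit sphere of $x^\perp$. Then*
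$$\mathbb E\,h(\rho x+sZ)=\mu_k\,h(x),\qquad\text{where }\ \mu_k=\mathbb E(\rho+\mathrm isT)^k .$$

*Proof.* For $\xi\in\mathbb R^d$, the variable $\langle Z,\xi\rangle$ is distributed as $T$ times the length of the projection of $\xi$ onto $x^\perp$. Its odd moments therefore vanish, and
$$\mathbb E\langle Z,\xi\rangle^{2j}=\mathbb E[T^{2j}]\,\big(\|\xi\|^2-\langle x,\xi\rangle^2\big)^j .$$
These are polynomial identities in $\xi$, so we may substitute the commuting partial derivatives $\nabla$ for $\xi$. Write $\partial_v=\langle v,\nabla\rangle$ for the derivative along a fixed vector $v$. The last factor becomes $(\Delta-\partial_x^2)^j$, which acts on $h$ as $(-\partial_x^2)^j$ because $\Delta h=0$. Thus $\mathbb E[\partial_Z^nh]=\mathbb E[(\mathrm iT)^n]\,\partial_x^nh$ for every $n\ge0$, both sides being zero for odd $n$.

Taylor's formula at $\rho x$ is a finite sum, valid for complex increments. It gives
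$$\mathbb E\,h(\rho x+sZ)=\mathbb E\sum_{n=0}^k\frac{s^n}{n!}(\partial_Z^nh)(\rho x)=\mathbb E\sum_{n=0}^k\frac{(\mathrm isT)^n}{n!}(\partial_x^nh)(\rho x)=\mathbb E\,h\big((\rho+\mathrm isT)x\big).$$
By homogeneity, the right side is $\mu_kh(x)$. □

### B.4 POWER-SERIES COMPARISON AND MONOTONICITY

*Proof of Lemma 2.1.* The weights are squared norms, and Appendices B.1 and B.2 give $W_0=\delta^2$ and $\sum_kW_k=R\le1$. Since $\Phi(1)=\|m\|_2^2=R$, both profiles equal $(1+R)/2$ at $\rho=1$.

As $Y$ is uniform and $|m|\le1$, we have $|\mathbb E[m(X)f(Y)]|\le\|f\|_2$ for all $f\in L^2(\varsigma)$. We may therefore expand the second factor in (2) term by term. Conditioning on $X$ and applying Lemma B.1 yields
$$\Phi(\rho)=\sum_k\mathbb E[m(X)h_k(Y)]=\sum_k\mu_k\,\mathbb E[m(X)h_k(X)]=\sum_kW_k\mu_k .\tag{3}$$

For $k\le1$ we have $\mu_k=\rho^k$. For $k\ge2$, the segment from $\rho$ to $\rho+\mathrm isT$ lies in the closed unit disc, where the second derivative of $w\mapsto w^k$ has modulus at most $k(k-1)$. Taylor's formula with integral remainder gives
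$$\big|(\rho+\mathrm isT)^k-\rho^k-k\rho^{k-1}\mathrm isT\big|\le\tfrac12k(k-1)\,s^2T^2 .$$
The linear term has mean zero, so taking expectations gives
$$|\mu_k-\rho^k|\le\frac{k(k-1)(1-\rho^2)}{2(d-1)} .$$
By (3), $p(\rho)-p^\sharp(\rho)=\frac12\sum_kW_k(\mu_k-\rho^k)$. Summing the last estimate proves the lemma. □

*Proof of Theorem 2.2.* (i) Each $\rho^k$ is convex and nondecreasing on $[0,1]$, and is strictly increasing there when $k\ge1$. The weights are nonnegative and summable. Hence $p^\sharp$ is convex and nondecreasing, and it is strictly increasing exactly when $W_k>0$ for some $k\ge1$. Since $\sum_{k\ge1}W_k=\|m-\delta\|_2^2$, this holds exactly when $m$ is not almost everywhere constant.

(ii) Lemma 2.1, applied at $\rho$ and at $\rho'$, gives the first inequality. Part (i) gives the second. □

### B.5 MONOTONICITY WITHOUT SMOOTHNESS

*Proof of Theorem 2.3.* Let $n=d-1$, and let $J$ be the $n\times n$ all-ones matrix. The matrix $(1-\rho')I+\frac12(\rho+\rho')J$ is positive semidefinite, so it is the Gram matrix of some $z_1,\dots,z_n\in\mathbb R^n$. Put $\alpha=\sqrt{(\rho'-\rho)/2}$ and define
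$$x_j=(z_j,\alpha),\qquad y_j=(z_j,-\alpha).$$
These are unit vectors in $\mathbb R^d$. For $j\ne l$, they satisfy $\langle x_j,x_l\rangle=\langle y_j,y_l\rangle=\rho'$ and $\langle x_j,y_l\rangle=\rho$.

For one Haar-distributed $g$, set $D_j=m(gx_j)-m(gy_j)$. Both terms have mean $\delta$ and variance $R-\delta^2$, so $\mathbb ED_j^2\le4(R-\delta^2)$. For $j\ne l$, definition (1) gives
$$\mathbb E[D_jD_l]=2\Phi(\rho')-2\Phi(\rho)=4\big(p(\rho')-p(\rho)\big).$$
Consequently,
$$0\le\mathbb E\Big(\sum_{j=1}^nD_j\Big)^2\le4n(R-\delta^2)+4n(n-1)\big(p(\rho')-p(\rho)\big).$$
Divide by $4n(n-1)$, and use $n-1=d-2$ and $R\le1$. □

### B.6 EQUALITY AND SCOPE

**Example B.2** (Equality in Lemma 2.1)**.** Let $m(u)=u_1^2-u_2^2$, which is harmonic of degree two and bounded by one on the sphere. To satisfy (I) and (CI), take independent uniform PAVEs and conditionally independent labels with means $m(q)$ and $m(q')$. Only $W_2$ is nonzero, $\mathcal E_2=2W_2$, and $\mu_2=\rho^2-(1-\rho^2)/(d-1)$. By (3),
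$$p^\sharp(\rho)-p(\rho)=\frac{(1-\rho^2)\,\mathcal E_2}{4(d-1)}$$
for every $\rho\in[-1,1]$ and every $d\ge3$.

**Remark B.3** (Deterministic labels)**.** The condition $\mathcal E_2<\infty$ is equivalent to $\sum_kk(k+d-2)W_k<\infty$, which is the spectral description of the Sobolev space $H^1(\mathbb S^{d-1})$. The gradient of a Sobolev function vanishes almost everywhere on each level set. A propensity in $H^1$ with values in $\{-1,+1\}$ therefore has zero gradient and is constant. Nonconstant deterministic ordering rules thus fall outside Theorem 2.2(ii), but they are covered by Theorem 2.3.

All the results assume (I) and (CI). They do not address whether a particular collection of benchmarks satisfies these assumptions.
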